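# Some Exact Growth Rates in the Combination of Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Matzkevich and Abramson showed that the independencies accepted by at least $k$ of $m$ belief networks on $n$ variables are captured by forming union-DAGs under all $n!$ orderings. We determine how far this number can be reduced. A fixed set of $O(\varphi^{2n})$ orderings, where $\varphi$ is the golden ratio and $\varphi^2=2.618\ldots$, serves for all inputs and thresholds. A majority vote among $O(n)$ networks can require $\Omega(\varphi^{2n}/n)$ orderings. For two networks, capturing every common independency can require $2.001^n$ DAGs when $n$ is large.

We also determine, under unanimous voting, the cost of settling for one DAG. The best DAG keeps at least a $2^{-n}/n^2$ share of the common independencies, and two networks can hold that share to $4\cdot2^{-n}$. Choosing the DAG with the fewest arcs loses a further factor of $\Theta(3^n/n)$ in the worst case. Choosing the one with the fewest parameters, for binary variables, loses $\Theta(4^n)$. No complexity-theoretic assumption is used.

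## 1 INTRODUCTION

Experts who describe the same domain by belief networks seldom draw the same graph. A system that consults all of them needs a structure that records the independencies on which enough of them agree. In general, no single directed acyclic graph (DAG) records them all.

Matzkevich and Abramson [7] responded in three steps. They first proved that a collection of DAGs, indexed by all orderings of the variables, represents the consensus perfectly. Since this collection is too large, they proposed keeping the ordering that captures the most independencies. Since they could not find that ordering efficiently, they proposed counting arcs instead. Each step has a cost: the size of the collection, the independencies that one DAG must omit, and the independencies lost by optimizing a substitute. This paper finds the exact worst-case exponential rate of each cost, the first over all voting thresholds and the other two under unanimity.

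## 2 THE GENERAL APPROACH

Let $V$ be a set of $n\ge2$ variables. A *statement* is a triple $(X,Z,Y)$ of disjoint subsets of $V$, with $X$ and $Y$ nonempty, asserting that $X$ is independent of $Y$ given $Z$. Whenever a statement is under discussion, we write
$$W=X\cup Y\cup Z,\qquad R=V\setminus W.$$
There are fewer than $4^n$ statements. As in [7], they all carry the same weight. We count $(X,Z,Y)$ and $(Y,Z,X)$ separately, which affects no ratio.

A DAG $G$ *captures* the statements that hold in it by $d$-separation, and $I(G)$ denotes the set of these. It is an *I-map* of a set $M$ of statements if $I(G)\subseteq M$. A *panel* is a list of DAGs $D_1,\dots,D_m$ on $V$. A *common I-map* is a DAG that is an I-map of $\bigcap_i I(D_i)$.

For each question we prove a guarantee for all panels, and then construct a panel that limits any improvement. In the table, a *loss* is the number of statements captured by the best common I-map divided by the number captured by the chosen one.

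| Quantity | Guarantee | Example | Panel in the example |
|---|---|---|---|
| Orderings needed, any threshold | $O(\varphi^{2n})$ | $\Omega(\varphi^{2n}/n)$ | majority of at most $4n+1$ |
| DAGs needed, two unanimous experts | $O(\varphi^{2n})$ | $\Omega(2.001^n)$ | two |
| Share kept by the best common I-map | $\ge 2^{2-n}/\binom n2$ | $\le 2^{2-n}$ | two |
| Loss from fewest arcs | $O(3^n/n)$ | $\Omega(3^n/n)$ | two |
| Loss from fewest parameters (binary variables) | $<4^n$ | $\Omega(4^n)$ | two |

Only the second row leaves the exponential rate undetermined. Its point is that the base exceeds 2. The common independencies are determined by a table of $\binom n2 2^{n-2}$ verdicts on pairs of single variables, so a collection of DAGs can be exponentially larger than that exhaustive table.

## 3 PREVIOUS WORK

We use the following standard facts [6, 8, 11]. The *family* of a vertex consists of the vertex and its parents. A set is *ancestral* if it contains the parents of all its members.

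**(F1)** $I(G)$ is an intersectional graphoid: it is closed under symmetry, decomposition, weak union, contraction and intersection. Moreover, it contains $(X,Z,Y)$ iff it contains $(x,Z,y)$ for all $x\in X$ and $y\in Y$. Both properties pass to intersections of such models.

**(F2)** Let $M$ be an intersectional graphoid and $\alpha$ an ordering of $V$. Among the predecessors $Pre(v)$ of each $v$, there is a least set given which $v$ is independent of the remaining predecessors. The DAG $M_\alpha$ with these parent sets is an I-map of $M$, and is a subgraph of every DAG I-map of $M$ consistent with $\alpha$. A predecessor $u$ fails to be a parent of $v$ iff $(u,Pre(v)\setminus\{u\},v)\in M$.

**(F3)** $G$ captures $(X,Z,Y)$ iff $Z$ separates $X$ from $Y$ in the *moral graph* of the smallest ancestral set containing $W$. This is the undirected graph in which the family of each member of that set is made a clique.

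**(F4)** The parents of a vertex $d$-separate it from its other non-descendants, while adjacent vertices are never $d$-separated. Hence vertices adjacent in a DAG $D$ are adjacent in every DAG I-map of $I(D)$.

**(F5)** Suppose that $G$ captures $(X,Z,Y)$ and that $u$ is adjacent to both $x\in X$ and $y\in Y$. If $u$ is not a collider on the path $x,u,y$, then $u\in Z$. If it is a collider, then $u\in R$ and $u$ has no descendant in $Z$.

For a coalition $S\subseteq\{1,\dots,m\}$, put $M^S=\bigcap_{i\in S}I(D_i)$. The DAG $M^S_\alpha$ is the *union-DAG* of [7]: its arcs are those of the DAGs $I(D_i)_\alpha$, $i\in S$, taken together (see also [9]). Extending a theorem of Verma and Pearl [11], Matzkevich and Abramson proved the following.

**Theorem 1** ([7, Theorem 3]). *If $\mathcal A$ is the set of all orderings, then the statements captured by at least $k$ members of the panel are exactly those in*
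$$\bigcup_{\alpha\in\mathcal A}\ \bigcup_{|S|=k} I(M^S_\alpha).$$

Call a set $\mathcal A$ of orderings *sufficient* for a panel and threshold if this conclusion holds for it. Selecting one ordering per statement gives a sufficient set of size below $4^n$. It is remarked in [7], without proof, that polynomial size is impossible in general. The same paper shows by a small example that fewer new arcs need not mean more independencies, and proves several arc-based optimization problems NP-hard.

Later work on combination has concentrated on computation. Peña [9] replaced the number of independencies by the number of parameters and proved the resulting problem NP-hard. Recent fusion methods are heuristic [10]. In causal discovery, Lam [5] showed that minimizing arcs and minimizing parameters can select different DAGs. Geiger, Paz and Pearl [3] proved an exponential lower bound for a related task, namely listing statements that generate the model of a network with hidden variables. We know of no earlier determination of the rates in Section 2.

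Two ideas below have precedents in the study of minimal separators of undirected graphs. Fomin and Villanger [1] bound the number of separators by $\varphi^n$ times a polynomial by working with the smaller side, and the golden ratio enters Lemma 2 through the same binomial coefficient. Placing many copies of a gadget between shared terminals, as we do in Theorem 6, is the usual method for lower bounds in that subject [2].

## 4 FURTHER THEORETICAL DEVELOPMENT

We begin with the orderings that preserve a statement regardless of the model to which it belongs. One set *precedes* another if all its members come before all members of the other.

**Definition 1** *An ordering* fits *$(X,Z,Y)$ if $W$ precedes $R$, and $Z$ precedes at least one of $X$ and $Y$.*

**Lemma 1** *If $M$ is an intersectional graphoid and $\alpha$ fits $(X,Z,Y)\in M$, then $M_\alpha$ captures $(X,Z,Y)$.*

**Proof.** By symmetry, assume that $Z$ precedes $Y$. The set $W$ is an initial segment and so is ancestral. By (F3), it is enough to show that the family of no $v\in W$ meets both $X$ and $Y$.

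If $v$ precedes $Y$, its family misses $Y$. Otherwise $v\in X\cup Y$ and $Pre(v)=Z\cup X'\cup Y'$, with $X'\subseteq X$ and $Y'\subseteq Y$. If $v\in X$, decomposition and weak union make $v$ independent of $Y'$ given $Z\cup X'$. Its parents then lie in $Z\cup X'$ by (F2). The case $v\in Y$ is symmetric. □

The statements that are hardest to fit determine the quantity
$$K_n=\max\left\{\binom nr\binom{n-r-b}{b}\ :\ r\ge0,\ b\ge1,\ r+2b\le n\right\}.$$

**Lemma 2** $K_n=\Theta(\varphi^{2n}/n)$.

**Proof.** Put $\lambda=\varphi^{-2}$, so that $1-\lambda=\varphi^{-1}$. The binomial probabilities with parameter $\lambda$ are $\beta(s,j)=\binom sj\varphi^{-s-j}$. Hence
$$\binom nr\binom{n-r-b}{b}=\varphi^{2n}\,\beta(n,r)\,\beta(n-r-b,b).$$
Stirling's formula gives $\beta(s,j)=O(s^{-1/2})$, with a matching lower bound when $|j-\lambda s|=O(1)$.

If $r\le n/2$, then $n-r-b\ge n/4$, and the product of the two probabilities is $O(1/n)$. If $r>n/2$, the first probability is exponentially small, because $\lambda<1/2$. For the lower bound, take $r=\lfloor\lambda n\rfloor$ and $b=\lfloor\lambda(n-r)/(1+\lambda)\rfloor$, each of which lies within $O(1)$ of the relevant mean. □

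**Theorem 2** *There is a set of at most $2nK_n=O(\varphi^{2n})$ orderings of $V$ that is sufficient for every panel and every threshold.*

**Proof.** Consider a statement with $|R|=r$ and, by symmetry, $b=|Y|\le|X|$. Then $|Z|+b\le n-r-b$. A uniformly random ordering puts $W$ before $R$ and $Z$ before $Y$ with probability
$$\binom nr^{-1}\binom{|Z|+b}{b}^{-1}\ge\frac1{K_n}.$$
Draw $2nK_n$ orderings independently. The expected number of statements that none of them fits is at most $4^ne^{-2n}<1$, so some draw fits every statement. Now apply Lemma 1 to each $M^S$. □

We turn to the second step of [7], in which only one ordering is kept.

**Theorem 3** *For every panel, with $M=\bigcap_i I(D_i)$, some common I-map captures at least $|M|\big/\big(\binom n2 2^{n-2}\big)$ statements.*

**Proof.** Let $\mu$ be the largest number of statements captured by a common I-map. Fix $(x,Z,y)\in M$, where $x$ and $y$ are single variables. There are at most $n(n-1)2^{n-2}$ such choices. It therefore suffices to show that at most $\mu/2$ statements $(X,Z,Y)\in M$ have this $Z$ and satisfy $x\in X$, $y\in Y$.

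Form a bipartite graph from copies of the variables outside $Z\cup\{x,y\}$. Its left side holds those $u$ with $(u,Z,y)\in M$, and its right side holds those $w$ with $(x,Z,w)\in M$. Join $u$ to $w$ if $u=w$ or $(u,Z,w)\notin M$. By (F1), the statements to be counted correspond exactly to the independent sets of this graph.

Let the graph have $g$ vertices and a maximum matching of size $\nu$. It has at most $3^\nu2^{g-2\nu}\le3^{g-\nu}$ independent sets. By König's theorem [4], one of them has size $g-\nu$, and it gives a statement of $M$ with $g-\nu$ variables in $X\cup Y$ besides $x$ and $y$.

By Lemma 1, some $M_\alpha$ captures that statement. Each of the $g-\nu$ variables may then be kept, dropped (decomposition), or moved into $Z$ (weak union). Including mirror images, we obtain $\mu\ge2\cdot3^{g-\nu}$. □

The third step compares DAGs by their numbers of arcs. The next theorem limits how misleading that comparison can be.

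**Theorem 4** *There is an absolute constant $c$ such that, whenever $G$ and $G'$ are DAGs on $V$ and $G'$ has no more arcs than $G$,*
$$|I(G)|\le c\,\frac{3^n}{n}\,|I(G')|.$$

**Proof.** Let $G$ have $t$ non-adjacent pairs. We first bound $|I(G')|$ from below. In an ordering consistent with $G'$, let $d_v$ count the predecessors of $v$ that are not its parents, so that $\sum_v d_v\ge t$. By (F4), decomposition and weak union, $G'$ captures at least $f(d_v)=3^{d_v}-2^{d_v}$ statements with $X=\{v\}$. The function $f$ is increasing and convex on $[0,\infty)$, and $f(d)\ge d$ for integers $d\ge0$. Thus $|I(G')|\ge\max\{t,\,nf(t/n)\}$. In particular,
$$|I(G')|\ge t,\qquad\text{and}\qquad |I(G')|=\Omega(n3^{t/n})\ \text{ if } t\ge0.45n.\tag{1}$$

We now bound $|I(G)|$ from above. Let $N(v)$ be the set of other vertices not adjacent to $v$ in $G$. For $\theta>0$, put $B=\{v:|N(v)|\ge\theta n\}$, so that $|B|\le2t/(\theta n)$. The number of statements with $X\subseteq B$ or $Y\subseteq B$ is zero if $B$ is empty, and otherwise is at most
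$$E_1=2\cdot3^n(4/3)^{|B|}.$$

Every other captured statement contains a non-adjacent pair $x\in X\setminus B$, $y\in Y\setminus B$, and satisfies $X\subseteq N(y)$ and $Y\subseteq N(x)$. A vertex lying in $i$ of the two sets $N(x),N(y)$ has at most $2+i\le2(3/2)^i$ possible roles. These statements therefore number at most
$$E_2=2t\cdot2^n(3/2)^{2\theta n}.$$

If $t\ge n^2/20$, take $\theta=0.55$. Since $(4/3)^{2/0.55}<3$ and $(3/2)^{0.1}<3^{1/20}$, both $E_1$ and $E_2$ are $O(3^{n+t/n})$, and (1) applies.

If $t<n^2/20$, take $\theta=0.45$. Then $E_2\le2t\cdot2.9^n$, which the first part of (1) covers. Also $|B|<2n/9$, so
$$t\ge0.45n|B|-\binom{|B|}2\ge n|B|/3.$$
Since $(4/3)^3<3$, we get $E_1\le2\cdot3^{n+t/n}$. This term is needed only when $B\neq\emptyset$. In that case $t\ge0.45n$, and the second part of (1) covers it. □

## 5 COMPLEXITY ANALYSIS

We now construct the panels that limit these guarantees. The first uses the vote itself to force a converse of Lemma 1.

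**Theorem 5** *For every $n\ge2$ there is a panel of odd size $m\le4n+1$, consisting of stars and arcless DAGs, for which every set of orderings sufficient for the majority threshold $k=(m+1)/2$ has size at least $K_n/2=\Omega(\varphi^{2n}/n)$.*

**Proof.** Let $r$ and $b$ attain $K_n$. For each $v\in V$, include the *out-star*, with an arc from $v$ to every other variable, and the *in-star*, with an arc from every other variable to $v$. Add $4b+1$ arcless DAGs. Then $m=2n+4b+1\le4n+1$ and $k=n+2b+1$.

The out-star of $v$ captures a statement iff $v\in Z$, and the in-star does so iff $v\in R$. An arcless DAG captures every statement. Let $\mathcal F$ consist of the statements with $|X|=|Y|=b$ and $|R|=r$. Each of them has exactly $(n-2b)+(4b+1)=k$ supporters.

Suppose that $M^S_\alpha$ captures $(X,Z,Y)\in\mathcal F$, where $|S|=k$. Every member of $S$ supports the statement, so $S$ is its whole set of supporters. By (F4), each vertex of $Z\cup R$ is adjacent in $M^S_\alpha$ to every other vertex.

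By (F5), a vertex of $R$ is then a child of all members of $X\cup Y$, and is a parent of no member of $Z$. Thus $W$ precedes $R$. Also by (F5), the last vertex of $Z$, if there is one, cannot follow both a member of $X$ and a member of $Y$. Hence $\alpha$ fits the statement.

By symmetry, all orderings fit the same fraction of $\mathcal F$. That fraction equals the probability that a random ordering fits a fixed member, which is at most
$$2\binom nr^{-1}\binom{n-r-b}{b}^{-1}=\frac2{K_n}.\qquad\square$$

Theorems 2 and 5 place the worst-case number of orderings between $K_n/2$ and $2nK_n$. The panel in Theorem 5 grows with $n$, however, and the bound concerns the union-DAGs of Theorem 1. The next bound uses two experts and applies to DAGs of any origin.

**Theorem 6** *For all sufficiently large $n$ there are DAGs $D_1,D_2$ on $V$ such that $M=I(D_1)\cap I(D_2)$ is not a union of fewer than $2.001^n$ models $I(G)$ of DAGs on $V$.*

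**Proof.** Let $j=\lfloor(n-2)/1002\rfloor$. Divide $V$ into a variable $x$, a nonempty set $Y_0$, and $j$ *blocks* of 1002 variables. A block contains 12 *hubs*, and two variables $p_B,q_B$ for each of the 495 four-element sets $B$ of its hubs. Let $H$, $P$ and $Q$ collect the hubs, the $p_B$ and the $q_B$ of all blocks.

- $D_1$ consists of a complete DAG on $H\cup\{x\}$, a complete DAG on $Q\cup Y_0$, and the arcs $h\to p_B$ for $h\in B$.
- $D_2$ consists of a complete DAG on $P\cup Y_0$, the arcs $x\to h$ for $h\in H$, and the arcs $q_B\to h$ for $h\in B$.

Define a family $\mathcal F$ of statements as follows. Put $x$ in $X$ and $Y_0$ in $Y$. In each block, choose disjoint four-element sets $A$ and $C$ of hubs. Put $A$ in $Z$, put $C$ in $R$, and put the other four hubs in $X$. Put $p_A$ and $q_C$ in $Y$. Assign each of the other 988 variables of the block freely to $Z$ or $R$. Since $\binom{12}4\binom84=34650>2^{15}$, we have $|\mathcal F|>2^{1003j}$.

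All these statements belong to $M$. In $D_1$, the component $Q\cup Y_0$ misses $X$, and every path leaving $p_A$ is blocked at a parent in $A\subseteq Z$. In $D_2$, the component $P\cup Y_0$ misses $X$, and every path from $q_C$ to $X$ is blocked at a childless collider in $C\subseteq R$.

We will show that a common I-map captures at most $n^3(n+1)$ members of $\mathcal F$. The theorem then follows, since $2^{1003/1002}>2.001$.

**Claim 1** *Let $(X,Z,Y)\in\mathcal F$, $u\in Z\cup R$, and $T\subseteq(Z\cup Y)\setminus\{u\}$. Then:*

*(i) $u$ is adjacent in $D_1$ or $D_2$ to a member of $Y$;*

*(ii) if $u\in P$, then $(u,T,x')\notin M$ for every $x'\in X$;*

*(iii) if $T\supseteq Z\setminus\{u\}$, then $(u,T,X)\notin M$.*

For (i), the hubs in $A$ are adjacent to $p_A$, those in $C$ to $q_C$, and the members of $P\cup Q$ to $Y_0$.

For (ii), write $u=p_B$, where $B\ne A$, and pick $h\in B\setminus A$. Then $h\notin T$. Either $x'=h$ is adjacent to $u$, or the path $x',h,p_B$ is active in $D_1$.

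For (iii), hubs are adjacent to $x$, and members of $P$ are covered by (ii). If $u=q_B$, pick $h\in B\setminus C$. Either $h\in X$ and $h$ is adjacent to $u$, or $h\in A\subseteq T$ and $x\to h\leftarrow q_B$ is active in $D_2$. This proves Claim 1.

Now fix a common I-map $G$ and an ordering consistent with it. Let $G$ capture $(X,Z,Y)\in\mathcal F$.

**Claim 2** *$W$ is ancestral in $G$, and the induced subgraph $G[W]$ has at most three sinks.*

Suppose that $u\in R$ is an ancestor of $W$. Delete $Z$ from the moral graph in (F3). The component of $u$ misses $X$ or misses $Y$, so $G$ captures $(u,Z,X)$ or $(u,Z,Y)$. Both contradict Claim 1. Hence $W$ is ancestral, and by (F3),
$$\text{no vertex of $Z$ has parents in both $X$ and $Y$.}\tag{2}$$

Suppose next that $u\in Z$ is a sink of $G[W]$. It has a parent in $Y$ by (i) and (F4), and so none in $X$. Then (F4), decomposition and weak union show that $G$ captures $(u,(Z\cup Y)\setminus\{u\},X)$, contrary to (iii).

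All sinks therefore lie in the three sets $X$, $Y\cap P$ and $Y\cap(Q\cup Y_0)$. Each is a clique of $G$ and holds at most one sink. This proves Claim 2.

The set $W$ consists of these sinks and their ancestors, so $G$ admits at most $n^3$ sets $W$. It remains to count the statements with a given $W$.

**Claim 3** *$G$ captures at most $n+1$ members of $\mathcal F$ with the same $W$.*

The set $W$ reveals $C$ in every block, so the statement is known once the sets $A$ are known. Let $x^*$ be the first member of $X$.

No $u\in Z\cap P$ follows both $x^*$ and a member of $Y\cap P$. Indeed, that member would be a parent of $u$, since $P$ is a clique. By (2), the parent set $T$ of $u$ would lie in $Z\cup Y$, and $G$ would capture $(u,T,x^*)$, contrary to (ii). Applying this to the last member of $Z\cap P$, if there is one, leaves two cases.

*Case 1: $Z\cap P$ precedes $Y\cap P$.* In each block, $p_A$ is the last member of $W\cap P$. At most one statement falls under this case.

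*Case 2: $Z\cap P$ precedes $x^*$.* We show that $W$ and $x^*$ determine each $A$. If a member of $W\cap P$ in the block follows $x^*$, it must be $p_A$. Otherwise $p_A$ precedes $x^*$. Every $h\in A$ is adjacent to both $p_A$ and $x^*$, so by (2) it precedes $x^*$. Then $A$ consists exactly of the hubs of the block that lie in $W$ and precede $x^*$. At most $n$ statements fall under this case.

This proves Claim 3 and the theorem. □

A much simpler pair of experts shows that Theorem 3 has the right exponential rate.

**Theorem 7** *For every $n\ge2$ there are two DAGs with $2^{n-1}$ common statements, of which every common I-map captures at most two.*

**Proof.** Fix $x\ne y$. Let $D_1$ be complete on $V\setminus\{y\}$, with $y$ isolated. Let $D_2$ be complete on $V\setminus\{x\}$, with $x$ isolated. The common statements are $(x,Z,y)$ and $(y,Z,x)$, for all $Z\subseteq V\setminus\{x,y\}$. In a common I-map, every other variable is adjacent to both $x$ and $y$, so (F5) determines $Z$. □

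We next match Theorem 4, for two ways of counting arcs. One minimizes the arcs of the common I-map. The other is the problem **MNAS** of [7]: apply arc reversals to $D_1$, obtaining $D_1'$, so that $D_1'\cup D_2$ is acyclic and as few new adjacencies as possible are created in $D_1'$. In an arc reversal each endpoint inherits the other's parents, and the result is an I-map of the original.

**Theorem 8** *For every $n\ge9$ there are two DAGs having a common I-map that captures $\Omega(3^n)$ statements, while every common I-map with the fewest arcs captures $O(n)$. Every union $D_1'\cup D_2$ that is optimal for **MNAS** also captures $O(n)$.*

**Proof.** Put $s=n-3$, $U=\{u_1,\dots,u_s\}$ and $V=U\cup\{v,p,q\}$. Split $U$ into parts $U_1,U_2$ whose sizes differ by at most one. Let $\Gamma$ be the edge set of a bipartite graph between them with all degrees 3 or 4. (Take a cubic bipartite graph and, if $s$ is odd, add a vertex of degree 3.)

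- $D_1$ is the tree with arcs from $v$ to $p$ and $q$, from $p$ to all of $U_1$, and from $q$ to all of $U_2$.
- $D_2$ has all forward arcs of the sequence $u_1,\dots,u_s,p,q$, except on the pairs in $\Gamma$. It leaves $v$ isolated.

Let $M=I(D_1)\cap I(D_2)$. By (F4), a common I-map can omit only pairs in $\Gamma$ and pairs $\{v,u\}$ with $u\in U$. These pairs obey two restrictions.

(a) If $\{u,u'\}\in\Gamma$ and $(u,Z,u')\in M$, then $p,q\notin Z$ because of $D_2$. Consequently $v\in Z$ because of $D_1$.

(b) If $(v,Z,u)\in M$ with $u\in U$, then $Z$ contains $p$ or $q$ because of $D_1$.

Under the ordering $u_1,\dots,u_s,p,q,v$, the parents of $v$ in $M_\alpha$ are $p$ and $q$. This common I-map captures at least $3^s-2^s$ statements.

Under the ordering $v,u_1,\dots,u_s,p,q$, (F2) shows that $M_\alpha$ omits all of $\Gamma$. That is at least $3s/2$ pairs.

Now consider an arbitrary ordering. If $v$ follows $p$ or $q$, then by (a) no pair of $\Gamma$ is omitted, so at most $s$ pairs are omitted in all. Otherwise, let $L$ be the set of members of $U$ that follow $p$ or $q$. By (b), $\{v,u\}$ can be omitted only for $u\in L$. By (a), no pair of $\Gamma$ meeting $L$ is omitted, and there are at least $3|L|/2$ such pairs. Thus at most $|\Gamma|-|L|/2$ pairs are omitted. It follows that a common I-map with the fewest arcs omits exactly $\Gamma$.

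Any DAG that omits only pairs of $\Gamma$ captures $O(n)$ statements. To see this, choose $x\in X$ and $y\in Y$, which can be done in at most $4n$ ways. All but at most six of the other variables are adjacent to both, and (F5) fixes their roles. The total is at most $4n\cdot4^6$.

Finally, consider **MNAS** and an ordering consistent with $D_1'\cup D_2$. It puts $U$ before $p$ and $p$ before $q$. If $v$ follows $p$, then $U$ is an initial segment. No subset of $U$ separates two members of $U$ in $D_1$, so $D_1'$ has at least $\binom s2$ new adjacencies.

On the other hand, reversing the arcs from $p$ and $q$ in the order $u_1,\dots,u_s$ is feasible. It joins $v$ to $U$ and completes $U_1$ and $U_2$, creating only
$$\binom s2-|U_1||U_2|+s<\binom s2$$
new adjacencies. In an optimal solution, therefore, $v$ precedes $p$ and $L$ is empty. The union is a common I-map, so it omits only pairs of $\Gamma$. □

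Last, we examine the criterion of [9]. For binary variables, a DAG has $\sum_v2^{|Pa(v)|}$ parameters, where $Pa(v)$ is the parent set of $v$.

**Theorem 9** *For every $n\ge6$ there are two DAGs on binary variables having a common I-map that captures $\Omega(4^n)$ statements, while every common I-map with the fewest parameters captures at most two.*

**Proof.** Let $V=U\cup\{x,y,p,q\}$. The DAG $D_1$ has arcs from $x$ to all of $U$, arcs from all of $U\cup\{x\}$ to $p$ and $q$, and the arc $p\to q$. It leaves $y$ isolated. Obtain $D_2$ by exchanging $x$ and $y$.

Only $\{x,y\}$ and pairs within $U$ can be omitted. Every set separates $x$ from $y$ in both DAGs. A set separates two members of $U$ in both iff it contains $x$ and $y$ and avoids $p$ and $q$.

The ordering $x,y,U,p,q$ gives each member of $U$ the parent set $\{x,y\}$. The resulting DAG captures every statement with $X,Y\subseteq U$ and $\{x,y\}\subseteq Z\subseteq U\cup\{x,y\}$. There are $\Omega(4^n)$ of these.

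An ordering that ends in $y$ omits $\{x,y\}$ and saves $2^{n-2}$ parameters relative to a complete DAG. If an ordering omits a pair within $U$, then $x$ and $y$ precede $p$ and $q$, and so does every vertex that loses a parent. The saving is then at most $\sum_{i=1}^{n-2}2^{i-1}<2^{n-2}$. A common I-map with the fewest parameters therefore omits only $\{x,y\}$, and by (F5) it captures at most two statements. □

## 6 SUMMARY

The $n!$ orderings in the representation theorem of Matzkevich and Abramson can be replaced by $O(\varphi^{2n})$ orderings chosen before any expert is consulted. For panels of linear size, this is optimal to within a factor $O(n)$. Under unanimity, the worst-case share kept by the best single DAG is $2^{-n}$ up to a polynomial factor. Choosing that DAG by its arcs can lose a further $\Theta(3^n/n)$, and choosing it by its parameters, for binary variables, can lose $\Theta(4^n)$.

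Two questions remain. For two unanimous experts, the base of the number of DAGs needed lies between $2.001$ and $\varphi^2$, and we have not determined it. Also, the examples in Theorems 7–9 have vertices of high degree, so the losses may be smaller when the contributed networks have bounded degree.
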